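\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title{Nonlinear codes in which any two codewords are Voronoi neighbors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A binary linear code meets the trivial bound on the number of minimal codewords exactly when any two codewords are Voronoi neighbors. This forces the asymptotic rate below $0.284$. We show that nonlinear binary codes with the same property exist at rate $0.4217$ for all large lengths $n$. Hence there are $2$-neighborly $0/1$-polytopes in $\R^n$ with more than $1.339^n$ vertices. For codes over $q$ orthogonal signals, the best asymptotic rate is shown to tend to $2/3$ as $q\to\infty$. We also show that the Agrell bound on minimal codewords does not extend to nonlinear codes.
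\end{abstract}

\maketitle

\section{Introduction}

Let $C\subseteq\{0,1\}^n$ be a binary code, regarded as a set of points of $\R^n$. Two codewords are {\bf neighbors} if some point of $\R^n$ is equally far from both and strictly farther from every other codeword. When $C$ is linear, the neighbors of zero are the minimal codewords \cite{A,AB}. Their number $M(C)$, and its maximum $M(n,k)$ over all $[n,k]$ codes, were studied by Alahmadi, Aldred, dela Cruz, Sol\'e and Thomassen \cite{AADST}; see also \cite{DK}. Two bounds from \cite{AADST} concern us here. The trivial bound $M(C)\le 2^k-1$ is met exactly by the intersecting codes. The Agrell bound shows that above rate $1/2$ only a vanishing proportion of the codewords can be minimal. How much of this is due to linearity?

Call a code {\bf neighborly} if any two of its words are neighbors. This is the equality case of the trivial bound, stated so that it makes sense for every code. It says that the convex hull of the code is a $2$-neighborly $0/1$-polytope. The question of how many vertices such a polytope can have is due to Aichholzer \cite{Ai}, and dimension $7$ was enumerated by Maksimenko \cite{Ma}.

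For long codes the earlier results are as follows. Linear intersecting codes exist at every rate below $\frac12\log\frac43=0.2075\ldots$, and at no rate above $0.284$ \cite{CL}. (Logarithms without a subscript are binary.) The nonlinear separating systems of Randriambololona \cite{Ra} are neighborly and have rate $0.207565$. This is the best asymptotic lower bound that we know of. A uniformly random code is neighborly only up to rate about $0.1705$, by a theorem of Babecki, Elling and Ferber \cite{BEF}.

Our main result, Theorem \ref{binary}, gives long binary neighborly codes at every rate below
$$R_0=\tfrac13\log 5-\tfrac29\log 3=0.42176\ldots$$
This is more than twice the previous exponent, and well above what any family of linear codes can reach. The proof passes through larger alphabets, with the $q$ symbols sent as orthogonal signals. There the problem can be solved in the limit: the best asymptotic rate of a neighborly code tends to $2/3$ as $q\to\infty$, whereas linear codes never exceed $1/2$ (Corollary \ref{large}). For binary codes we do not obtain a matching upper bound.

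We then turn to the Agrell bound. Minimality of a codeword has a literal extension to pairs of words of an arbitrary code, and this is a stronger condition than being neighbors. Theorem \ref{agrell} shows that for every $\varepsilon>0$ there are long nonlinear codes, of a fixed rate above $1/2$ depending on $\varepsilon$, in which a proportion at least $1-\varepsilon$ of the pairs are minimal.

Section 2 sets up the notation and recalls the upper bounds. Section 3 constructs the neighborly codes. Section 4 deals with the Agrell bound, and Section 5 collects the numerical values.

\section{Upper bounds}

\subsection{Neighbors and minimal pairs}
We begin with a standard criterion.

\begin{lem}\label{crit}
Two distinct words $x,y$ of $C\subseteq\{0,1\}^n$ fail to be neighbors if and only if
\begin{equation}\label{rel}
\lambda x+(1-\lambda)y=\sum_{l=1}^m\lambda_l z_l
\end{equation}
for some $\lambda\in[0,1]$, some distinct $z_1,\dots,z_m\in C\setminus\{x,y\}$, and some positive $\lambda_l$ with sum $1$. In any such relation $m\ge2$.
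\end{lem}

\begin{proof}
For $z\in\{0,1\}^n$ and $v\in\R^n$ we have $\|z-v\|^2=\|v\|^2+\sum_i(1-2v_i)z_i$. So $x$ and $y$ are neighbors if and only if some linear form attains its minimum over $C$ at $x$ and $y$ and nowhere else. Such a form excludes \eqref{rel}.

Conversely, the line through $x$ and $y$ meets $[0,1]^n$ in the segment between them. If there is no relation \eqref{rel}, this line misses the convex hull of $C\setminus\{x,y\}$. A linear form that strictly separates the line from the hull is constant on the line, and so is a form of the required kind.

Finally, $x$ and $y$ are the only $0/1$ points of the segment, so $m\neq1$.
\end{proof}

A $q$-ary code of length $n$ is placed in $\{0,1\}^{qn}$ by replacing the $q$ symbols with the unit vectors of $\R^q$. Neighbors are defined through this embedding. Relation \eqref{rel} then reads
\begin{equation}\label{qrel}
\sum_{l:\ z_{l,i}=a}\lambda_l=\lambda\,[x_i=a]+(1-\lambda)\,[y_i=a]
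\qquad\text{for all positions $i$ and symbols $a$},
\end{equation}
where $[\,\cdot\,]$ is the indicator. For $q=2$ this is equivalent to \eqref{rel} for the code itself, so the two conventions agree. We write $N_q(n)$ for the largest size of a neighborly $q$-ary code of length $n$.

A word $z$ is a {\bf mixture} of $x$ and $y$ if $z_i\in\{x_i,y_i\}$ for all $i$. A pair of distinct codewords is {\bf minimal} if no third codeword is a mixture of them. In a binary linear code, the pair $x,y$ is minimal exactly when $x-y$ is a minimal codeword.

\begin{prop}\label{minpair}
The two words of a minimal pair are neighbors. For linear codes the converse holds.
\end{prop}

\begin{proof}
Every $z_l$ in \eqref{qrel} is a mixture of $x$ and $y$, which gives the first statement. Now let $C$ be linear, and let $z\in C\setminus\{x,y\}$ be a mixture of $x$ and $y$. The codeword $z'=x+y-z$, computed in the field, satisfies $\{z_i,z_i'\}=\{x_i,y_i\}$ for all $i$. Hence \eqref{qrel} holds for $z,z'$ with all weights equal to $1/2$.
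\end{proof}

\subsection{Two counting bounds}
Both arguments below are known. The first is the bound for separating and frameproof codes \cite{K}, and the second the bound for separable codes \cite{GG,Bl}.

\begin{prop}\label{half}
If every pair in a $q$-ary code $C$ of length $n$ is minimal, then $|C|\le 2q^{\lceil n/2\rceil}$. In particular this holds for every linear neighborly code.
\end{prop}

\begin{proof}
Suppose that a codeword $z$ shares its first half with a codeword $x\ne z$ and its second half with a codeword $y\ne z$. Then $x\ne y$, and $z$ is a mixture of $x$ and $y$. So every codeword is identified by one of its two halves.
\end{proof}

\begin{prop}\label{twothirds}
For all $q\ge2$ and $n\ge1$ we have $N_q(n)\le\frac32\,q^{\lceil 2n/3\rceil}$.
\end{prop}

\begin{proof}
Write the words of a neighborly code as $(u,v)$, with $v$ of length $\lfloor n/3\rfloor$. Let $n_u$ be the number of codewords with prefix $u$. Two distinct prefixes $u,u'$ cannot have two suffixes $v,v'$ in common, because $(u,v),(u',v')$ would then have the same midpoint as $(u,v'),(u',v)$. Therefore $\sum_u\binom{n_u}{2}\le\frac12q^{2\lfloor n/3\rfloor}$. Now sum the inequality $n_u\le1+\binom{n_u}2$ over the $q^{\lceil 2n/3\rceil}$ prefixes.
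\end{proof}

This proof only uses that distinct pairs of codewords have distinct sums in real space. Binary codes with that property are the $B_2$-sequences. They exist at asymptotic rate $1/2$ \cite{L}, and their asymptotic rate is at most $0.5753$ \cite{CLZ}. The latter bound therefore applies to $N_2(n)$.

\section{Lower bounds}

\subsection{Thinning a code}
Intersecting codes and separating systems are neighborly because they contain no mixtures at all. We allow each pair a bounded number of mixtures, and remove only the configurations that could satisfy \eqref{qrel}. The deletion method was used in \cite{GG,Bl} to avoid coincidences of midpoints, which is the case $m=2$. Here all values of $m$ have to be handled at once. Put
$$\kappa_q=\max\{2,\,(2q-1)^{1/3}\}.$$

\begin{thm}\label{thin}
Fix $q\ge2$ and $\varepsilon>0$. For all sufficiently large $n$, every $q$-ary code $A$ of length $n$ has a neighborly subcode of size at least
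$$\tfrac12\,2^{-\varepsilon n}\,\kappa_q^{-n}\,|A|.$$
\end{thm}

\begin{proof}
Write $\kappa=\kappa_q$, and fix an integer $L\ge3$ with $\varepsilon L\ge\log q$. Consider tuples $(x,y,z_1,\dots,z_m)$ of distinct words of $A$ in which every $z_l$ is a mixture of $x$ and $y$. For each position $i$ with $x_i\ne y_i$ put
$$S_i=\{l:\ z_{l,i}=x_i\}\subseteq\{1,\dots,m\}.$$
The words $x,y$ and the sets $S_i$ determine the tuple. Call the tuple an {\bf obstruction} if either $m=L$, or $2\le m<L$ and the sets $S_i$ take at most $2^{m-1}$ different values.

\smallskip
\emph{A subcode that contains no obstruction is neighborly.} Suppose that \eqref{qrel} holds for words of the subcode. Then each $z_l$ is a mixture of $x$ and $y$. If $m\ge L$, the tuple $(x,y,z_1,\dots,z_L)$ is an obstruction. If $2\le m<L$, taking $a=x_i$ in \eqref{qrel} gives
$$\sum_{l\in S_i}\lambda_l=\lambda\qquad\text{whenever }x_i\ne y_i.$$
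Since $\lambda_1>0$, two sets that differ only in the element $1$ cannot both satisfy this equation. So the $S_i$ take at most $2^{m-1}$ values, and again we have an obstruction.

\smallskip
\emph{Counting obstructions.} Let $2\le m<L$. There are at most $2^{2^m}$ ways to choose a family of at most $2^{m-1}$ subsets of $\{1,\dots,m\}$ containing all the $S_i$, and $|A|$ ways to choose $x$. At each position we then either put $y_i=x_i$, or choose one of the $q-1$ other symbols for $y_i$ together with a member $S_i$ of the family. The number of choices per position is at most
$$1+(q-1)2^{m-1}\le(2q-1)\,2^{m-2}\le\kappa^3\kappa^{m-2}=\kappa^{m+1}.$$
Hence there are at most $2^{2^m}|A|\,\kappa^{(m+1)n}$ obstructions with this value of $m$. Two words have at most $2^n\le\kappa^n$ mixtures, so there are at most $|A|\,q^n\kappa^{Ln}$ obstructions with $m=L$.

\smallskip
\emph{Deletion.} Put $\delta=2^{-\varepsilon n}$ and $p=\delta\kappa^{-n}$. Keep each word of $A$ independently with probability $p$. An obstruction consists of $m+2$ distinct words, so it survives with probability $p^{m+2}$. The expected number of surviving obstructions is therefore at most
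$$p|A|\left(\sum_{m=2}^{L-1}2^{2^m}\delta^{m+1}+\delta^{L+1}q^n\right).$$
By the choice of $L$ we have $\delta^Lq^n\le1$. As $L$ does not depend on $n$, the bracket tends to $0$, and it is below $1/2$ for $n$ large in terms of $q$ and $\varepsilon$. For some outcome, the number of surviving words then exceeds the number of surviving obstructions by at least $p|A|/2$. Delete one word from each surviving obstruction.
\end{proof}

\begin{cor}\label{large}
For every $q\ge4$,
$$\frac23-\frac1{3\log q}\ \le\ \liminf_{n\to\infty}\frac{\log_qN_q(n)}n\ \le\ \limsup_{n\to\infty}\frac{\log_qN_q(n)}n\ \le\ \frac23 .$$
For $q\ge5$ the lower limit is greater than $1/2$.
\end{cor}

\begin{proof}
Theorem \ref{thin}, applied to the set of all words, shows that the lower limit is at least $1-\log_q\kappa_q$. For $q\ge4$ we have $\kappa_q\le(2q)^{1/3}$, and for $q\ge5$ we have $\kappa_q<q^{1/2}$. The upper bound is Proposition \ref{twothirds}.
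\end{proof}

\subsection{Five symbols in three bits}
For $q=2$ Theorem \ref{thin} gives nothing, since $\kappa_2=2$. We concatenate instead. The inner code is
$$Q=\{000,\ 100,\ 010,\ 001,\ 111\}.$$
It is not neighborly, because the segment from $000$ to $111$ passes through the triangle spanned by the other three words. This defect disappears when the outer code uses the symbol $111$ a fixed number of times. Fixing the frequencies of symbols in order to gain convexity is an idea of Salem and Spencer \cite{SS}.

\begin{lem}\label{transfer}
Let $C$ be a neighborly $5$-ary code of length $s$ over the alphabet $Q$. Suppose that the symbol $111$ occurs the same number of times in every word of $C$. Then the binary code of length $3s$ obtained by writing out the symbols is neighborly.
\end{lem}

\begin{proof}
Suppose that the binary images of $x,y,z_1,\dots,z_m\in C$ satisfy \eqref{rel}. For $1\le i\le s$ and $a\in Q$, let $\mu_i(a)$ and $\nu_i(a)$ denote the left and right sides of \eqref{qrel}. We show that $\mu_i=\nu_i$ for every $i$, which contradicts the hypothesis on $C$.

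Both $\mu_i$ and $\nu_i$ are probability distributions on $Q$, and by \eqref{rel} they have the same mean in $\R^3$. Put $f_i=\mu_i-\nu_i$ and $t_i=-f_i(111)$. Comparing the three coordinates of the means, and then the total masses, gives
$$f_i(100)=f_i(010)=f_i(001)=t_i,\qquad f_i(000)=-2t_i.$$
The distribution $\nu_i$ is supported on at most two symbols, so it vanishes at one of $100$, $010$, $001$. At that symbol $f_i=\mu_i\ge0$. Thus $t_i\ge0$ for all $i$.

Let $j$ be the common number of occurrences of $111$. Then
$$\sum_{i}\mu_i(111)=\sum_l\lambda_l\,j=j=\sum_i\nu_i(111),$$
so that $\sum_it_i=0$. Hence every $t_i$ is zero, and so is every $f_i$.
\end{proof}

\begin{thm}\label{binary}
Let $R<R_0=\frac13\log5-\frac29\log3$. For all sufficiently large $n$ there is a binary code of length $n$ with at least $2^{Rn}$ words, any two of which are neighbors.
\end{thm}

\begin{proof}
Put $s=\lfloor n/3\rfloor$. For some $j$, the set $A$ of words of $Q^s$ with exactly $j$ symbols equal to $111$ has at least $5^s/(s+1)$ elements. We have $\kappa_5=9^{1/3}$. Given $\varepsilon>0$ and $s$ large, Theorem \ref{thin} yields a neighborly $5$-ary code $C\subseteq A$ with
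$$|C|\ \ge\ \frac{2^{-\varepsilon s}}{2(s+1)}\left(\frac5{9^{1/3}}\right)^{s}=\frac{2^{(3R_0-\varepsilon)s}}{2(s+1)}.$$
By Lemma \ref{transfer} its binary image is neighborly. Append $n-3s$ zeros to each word, and take $\varepsilon<3(R_0-R)$.
\end{proof}

Since $2^{R_0}=1.3395\ldots$, Lemma \ref{crit} turns this into a statement about polytopes.

\begin{cor}
For all sufficiently large $n$ there is a $2$-neighborly $0/1$-polytope in $\R^n$ with more than $1.339^n$ vertices.
\end{cor}

\section{The Agrell bound without linearity}

For a binary code $C$, let $\rho(C)$ be the probability that two independent uniformly chosen codewords form a minimal pair. If $C$ is a linear $[n,k]$ code then $\rho(C)=M(C)/2^k$, and the Agrell bound \cite[Theorem 5]{A} states that
$$\rho(C)\le\frac1{4n\left(\frac{k-1}n-\frac12\right)^2}\qquad\text{for }\frac{k-1}n>\frac12.$$
Thus $\rho(C)\to0$ for long linear codes of any fixed rate above $1/2$. The same is true of uniformly random codes, by a theorem of Kaibel and Remshagen \cite{KR} and Proposition \ref{minpair}. Rate $1/2$ is also what Anthapadmanabhan and Barg \cite{AnB} achieve for randomized frameproof codes with two colluders, where $1-\rho(C)$ plays the role of the error probability. We show that this threshold can be passed.

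\begin{thm}\label{agrell}
There are binary codes $C_n$ of length $n$, one for each large $n$, with either of the following sets of parameters.
\begin{enumerate}
\item For any fixed integer $T\ge2$: rate at least $\frac12+\frac1{60T^2}$, and $\rho(C_n)\ge1-\frac1T-o(1)$.
\item Rate at least $0.539$, and $\rho(C_n)\ge\frac12-o(1)$.
\end{enumerate}
\end{thm}

Both constructions take a union of several classes of words, chosen so that words from different classes have few mixtures inside those classes.

\begin{lem}\label{classes}
Let $A_1,\dots,A_T\subseteq\{0,1\}^m$ all have size $N$. Suppose that for any $s\ne t$, all but a proportion $\delta$ of the pairs $(x,y)\in A_s\times A_t$ have at most $K$ mixtures in $A_s$. Then for $1\le N'\le N$ there is a code $C$ of length $m+T$ and size $TN'$ with
$$\rho(C)\ge\left(1-\frac1T\right)\left(1-2\delta-\frac{2KN'}N\right).$$
\end{lem}

\begin{proof}
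Choose independent uniformly random subsets $C_t\subseteq A_t$ of size $N'$. Append the $t$-th unit vector of length $T$ to the words of $C_t$, and let $C$ be the union. Two random codewords come from different classes $s,t$ with probability $1-1/T$. Because of the appended vectors, only words of these two classes can then be mixtures of them.

Given the classes, the two words $x,y$ are independent and uniform in $A_s$ and $A_t$. With probability at least $1-2\delta$ they have at most $K$ mixtures in each of these sets. Given $x$ and $y$, each other word of $A_s$ or $A_t$ has been chosen with probability at most $N'/N$. So the stated bound holds for the expectation of $\rho(C)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{agrell}]
In each case we find classes with $\delta=o(1)$ for which $\frac1m\log(N/K)$ exceeds the required rate by a positive constant, as $m\to\infty$ through an arithmetic progression. Lemma \ref{classes} then applies with $KN'/N\to0$. Other lengths are reached by appending a bounded number of zeros. We write $H$ for the binary entropy function.

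\smallskip
(1) Put $\eta=1/(10T)$ and $\beta=\frac12-\eta$. Let $\ell$ be a multiple of $20T$, and divide $m=T\ell$ positions into $T$ segments of length $\ell$. Let $A_t$ consist of the words of weight $3\ell/4$ on segment $t$ and of weight $\beta\ell$ on each other segment. Since $H(\beta)\ge4\beta(1-\beta)=1-4\eta^2$, we have
$$\frac{\log N}\ell\ge H(\tfrac14)+(T-1)(1-4\eta^2)-o(1).$$

Take $x\in A_s$ and $y\in A_t$ at random. In a given segment, let $u$ and $v$ count the positions where $(x_i,y_i)$ equals $(1,0)$ and $(0,1)$ respectively. A mixture that lies in $A_s$ has the same weight as $x$ on this segment, so there are $\binom{u+v}u$ possibilities for it there. The numbers $u$ and $v$ are hypergeometric. With probability $1-o(1)$ they are within $\ell^{2/3}$ of their means in every segment.

In segments $s$ and $t$ the means are $\frac34(\frac12+\eta)\ell$ and $\frac14(\frac12-\eta)\ell$, in one order or the other. The inequality $\binom{a+b}a\le(4/3)^a4^b$ bounds the logarithm of the number of possibilities in each of these two segments by
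$$\left(\tfrac12H(\tfrac14)-\eta\bigl(1-H(\tfrac14)\bigr)+o(1)\right)\ell.$$
In each of the other $T-2$ segments the logarithm is at most $u+v=(\frac12-2\eta^2+o(1))\ell$. Adding these bounds gives a value of $\log K$ for which
$$\frac{\log(N/K)}\ell\ge\frac T2+2\eta\bigl(1-H(\tfrac14)\bigr)-2T\eta^2-o(1).$$
As $1-H(\frac14)>0.188$, the right side is at least $T/2+0.0176/T-o(1)$. Divide by $T$, and note that $0.0176>1/60$.

\smallskip
(2) Let $\ell$ be a multiple of $10$, and divide $m=2\ell$ positions into $\ell$ blocks of two. Call a block odd or even according to its weight. Let $A_1$ consist of the words with exactly $\ell/10$ odd blocks, and $A_2$ of the words with exactly $\ell/10$ even blocks. Then $N=2^\ell\binom\ell{\ell/10}$. Complementing the first bit of every block exchanges the two classes, so it suffices to count mixtures in $A_1$.

Take $x\in A_1$ and $y\in A_2$ at random. With probability $1-o(1)$, the four kinds of blocks occur in the following proportions, up to $o(1)$. The last line lists the mixtures within one block, with a variable $\tau$ marking the odd ones.
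$$\begin{array}{l|cccc}
\text{blocks of $x$ and $y$}&\text{distance }1&\text{distance }2&\text{equal, odd}&\text{equal, even}\\\hline
\text{proportion}&0.82&0.09&0.045&0.045\\
\text{mixtures}&1+\tau&2+2\tau&\tau&1
\end{array}$$
The number of mixtures in $A_1$ is the coefficient of $\tau^{\ell/10}$ in the product of these polynomials over all blocks. For any fixed $\tau>0$ it is therefore at most
$$\left((1+\tau)^{0.91}\,2^{0.09}\,\tau^{-0.055}\right)^{\ell}2^{o(\ell)}.$$
With $\tau=1/16$ we may take $\log K=0.39\,\ell$ for large $\ell$. Since $H(0.1)>0.4689$, we get $\frac1m\log(N/K)>0.5394$ for large $m$.
\end{proof}

\section{Tabulating the rates}

Table 1 gives bounds on the asymptotic rate $\frac1n\log_q|C|$ of the largest neighborly codes. The first line comes from \cite{CL} for $q=2$, and from Proposition \ref{half} otherwise. The second line comes from Theorem \ref{binary} for $q=2$, and is $1-\log_q\kappa_q$, rounded down, otherwise. The third line comes from \cite{CLZ} and Proposition \ref{twothirds}. In every column the lower bound for unrestricted codes exceeds the upper bound for linear codes.

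\begin{table}[ht]
\begin{center}
\small
\begin{tabular}{|l|c|c|c|c|c|}
\hline
$q$&2&5&8&16&256\\
\hline
linear codes, upper bound&0.284&1/2&1/2&1/2&1/2\\
\hline
all codes, lower bound&0.4217&0.544&0.565&0.587&0.625\\
\hline
all codes, upper bound&0.5753&2/3&2/3&2/3&2/3\\
\hline
\end{tabular}
\end{center}
\caption{Asymptotic rates of neighborly codes}
\end{table}

\section{Conclusion and open problems}

Once linearity is dropped, the trivial bound on the number of neighbors is met at much higher rates, and the Agrell bound on minimal pairs fails. The best rate of a neighborly code has been determined in the limit of large alphabets, but not for any fixed $q$.

For $q=2$, a rate above $1/2$ would improve the lower bound of \cite{L} for $B_2$-sequences. Can rate $1/2$ be reached? More generally, do neighborly codes and $B_2$-sequences have the same best asymptotic rate?

In Theorem \ref{agrell} the gain over $1/2$ vanishes as the proportion of minimal pairs approaches $1$. We do not know whether $\rho(C_n)\to1$ is possible at a fixed rate above $1/2$.

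Our constructions are nonlinear. They leave open the conjecture of \cite{AADST} that $M(n,k)$ is unimodal in $k$.

\end{document}
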